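\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}[section]
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\cov}{cov}

\title{\bf When Is the Kalman Filter Minimax for a Generalised Linear Model Driven by a Latent Process?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a Poisson or gamma regression driven by a multiplicative latent process of which only the mean and the covariances are specified. We ask whether a nonlinear filter can beat the Kalman filter for every such process. For gamma responses we give an explicit necessary and sufficient condition, valid for any covariance matrix and sample size. When the autocovariance is a nontrivial mixture of geometric sequences, the condition yields a critical sample size: the Kalman filter is minimax up to that size and uniformly dominated beyond it. For Poisson responses we give necessary conditions and sufficient conditions, which coincide when the prediction variances are small enough. The log-normal AR(1) autocovariance separates the two families. With gamma responses the Kalman filter is dominated in every long enough sample, and from three observations on if the dispersion is at least one half. With Poisson responses and a small latent variance it is minimax for all sample sizes and all covariates. No Markov property is assumed.
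\end{abstract}

\section{Introduction}

\cite{zeg} accounted for serial dependence in count regression by an unobserved factor, specified only through its mean and autocovariance. Asymptotic theory for the generalised linear model (GLM) estimator in such models was developed by \cite{ddw} and \cite{dw}. \cite{bc} extended it to
\begin{equation}\label{model}
Y_t\mid\nu_t\sim\mathrm{EF}(\mu_t\nu_t,\phi),\qquad E(\nu_t)=1,
\end{equation}
an exponential family with mean $\mu_t\nu_t$ and dispersion $\phi$, where $\mu_t$ is determined by covariates. For Poisson and gamma responses, their standard errors depend on $\{\nu_t\}$ only through its autocovariance. Their forecasts require a full latent law, and they compare three choices.

This raises the question of how to recover $\nu_t$ if the autocovariance is all we are willing to specify. The best linear filter, which we call the Kalman filter, has the same mean squared error under every latent law with that autocovariance. Can a nonlinear filter do better under all of them at once?

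For one observation it cannot. The conjugate prior has a linear posterior mean \citep{jew}, is characterised by this property \citep{dy}, and is least favourable given two moments \citep{jac,mor}. For time series, Markov signals with tractable filters were studied by \cite{bat}, \cite{sm}, \cite{she} and \cite{fv}. The closest models to ours are those of \cite{ahn1} and \cite{ahn2}, which extend \cite{hf} and \cite{sm}. They impose conjugate predictive laws with first-order recursions, and allow the observations to feed back into the state. Such feedback is excluded in (\ref{model}). In related work, \cite{pin} studied the signs of linear prediction weights, and \cite{dyt} characterised linearity of the posterior mean given a whole Poisson vector. We know of no earlier criterion for minimaxity of the Kalman filter in (\ref{model}).

Our results are the following. (i) Either the Kalman filter is the exact conditional mean under one latent law with the given covariances, or a nonlinear filter beats it by a fixed margin under all of them (Theorem \ref{thm:alt}). (ii) For gamma responses, a counting condition decides between these cases for every covariance matrix (Theorem \ref{thm:gamma}). This extends the gamma case of the Diaconis--Ylvisaker characterisation to time series. (iii) For Poisson responses, the counting condition is replaced by a bound on a weighted sum (Theorem \ref{thm:pois}). (iv) The Kalman filter is minimax for the autocovariances of the gamma AR(1) and squared ARCH(1) processes. For that of the log-normal AR(1) process, the answer depends on the response family (Theorems \ref{thm:crit} and \ref{thm:ln}).

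Section \ref{sec:model} sets up the problem and Section \ref{sec:main} proves the general criteria. Section \ref{sec:pred} applies them to stationary autocovariances and to forecasting. Section \ref{sec:data} evaluates them at published estimates, and Section \ref{sec:end} lists what remains open.

\section{Model specification}\label{sec:model}

Fix $n$, positive numbers $\mu_1,\dots,\mu_n$, and a covariance matrix $\Sigma$ with positive diagonal. Let $\mathcal C$ be the set of laws of $\nu=(\nu_1,\dots,\nu_n)$ on $[0,\infty)^n$ with unit means and covariance matrix $\Sigma$. We assume that $\mathcal C$ is not empty. Given $\nu$, the responses are independent and follow one of the two specifications below. Put $Z_t=Y_t/\mu_t$ and $N_t=E\{\Var(Z_t\mid\nu)\}$.\\

\noindent{\bf Poisson responses.} $Y_t$ is Poisson with mean $\mu_t\nu_t$. Then $N_t=1/\mu_t$.\\

\noindent{\bf Gamma responses.} $Z_t=\nu_tG_t$, where the $G_t$ are independent of $\nu$ and of each other, and gamma with shape and rate $k=1/\phi$. Then $N_t=\phi(1+\Sigma_{tt})$.\\

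In both cases the first two moments of $(\nu,Z)$ are the same throughout $\mathcal C$. Let $p_t$ and $f_t$ be the best affine approximations of $\nu_t$ in mean square based on $Z_{<t}=(Z_1,\dots,Z_{t-1})$ and on $Z_{\le t}$, respectively. With $P_t=E(\nu_t-p_t)^2\in(0,\Sigma_{tt}]$, we have
\begin{equation}\label{kal}
f_t=(1-\kappa_t)p_t+\kappa_tZ_t,\qquad \kappa_t=\frac{P_t}{P_t+N_t},\qquad E(\nu_t-f_t)^2=(1-\kappa_t)P_t.
\end{equation}
The map $Z\mapsto f$ is affine, triangular and invertible. There are therefore unique constants such that
\begin{equation}\label{links}
p_t=c_t+\sum_{j<t}d_{tj}f_j,\qquad c_t+\sum_{j<t}d_{tj}=1.
\end{equation}
Note that (\ref{links}) expresses the prediction through past \emph{filtered values}, not past observations. Our criteria are stated in terms of these coefficients and of
\[
m_t=1+\frac{1+\Sigma_{tt}}{P_t}>2,\qquad r_t=\frac1{P_t},\qquad \omega_t=\frac{c_t}{P_t},\qquad b_{tj}=d_{tj}\frac{(1-\kappa_j)P_j}{P_t}.
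\]

\begin{definition}
A filter is a sequence $g=(g_t)$ of measurable functions $g_t(Z_{\le t})$. Its risk under $\pi\in\mathcal C$ is $\mathcal R(g,\pi)=\sum_{t=1}^nE_\pi(\nu_t-g_t)^2$. It is minimax if it minimises $\sup_{\pi\in\mathcal C}\mathcal R(g,\pi)$. A law $\pi\in\mathcal C$ is exact if $E_\pi(\nu_t\mid Z_{\le t})=f_t$ for every $t\le n$.
\end{definition}

The Kalman filter $f$ has the constant risk $\mathcal R^*=\sum_t(1-\kappa_t)P_t$.

\begin{remark}
When $\Sigma$ is Toeplitz, $\mathcal C$ imposes weak stationarity only, as in \cite{zeg}. A filter that dominates $f$ on $\mathcal C$ does so, in particular, for all strictly stationary and strongly mixing latent processes with these covariances.
\end{remark}

\section{Minimaxity of the Kalman filter}\label{sec:main}

We first reduce minimaxity to the existence of an exact law. The difficulty is that $\mathcal C$ is not weakly closed, since variance can escape to infinity.

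\begin{theorem}\label{thm:alt}
For either response family, exactly one of the following holds.
\begin{itemize}
\item[(a)] $\mathcal C$ contains an exact law, and $f$ is minimax.
\item[(b)] $f$ is uniformly dominated: there are a continuous filter $g$ and $\varepsilon>0$ such that $\mathcal R(g,\pi)\le\mathcal R^*-\varepsilon$ for all $\pi\in\mathcal C$.
\end{itemize}
\end{theorem}

\begin{proof}
Under an exact law every filter has risk at least $\mathcal R^*$, so $f$ is minimax and (b) fails. We now assume that (b) fails and construct an exact law.

Fix $\delta>0$. In the gamma case $\kappa_t<1/(1+\phi)$, and we take $\delta$ so small that $\kappa_t<1/\{1+\phi(1+\delta)\}$ for all $t$. For integers $M\ge1$ let $h_M(z)=z\min(z,M)^\delta$. This function is increasing and satisfies
\begin{equation}\label{hM}
zh_M'(z)\le(1+\delta)h_M(z)\ \text{ a.e.},\qquad h_M(az)\ge a^{1+\delta}h_M(z)\quad(0\le a\le1).
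\end{equation}
Enumerate as $L_1,L_2,\dots$ the affine functionals $\pi\mapsto E_\pi\{(\nu_t-f_t)u\}$, where $t\le n$ and $u$ is either $h_M(Z_t)$ or $\exp(-\lambda^\top Z_{\le t})$ with $\lambda\ge0$ rational.

Suppose that, for some $i$, the closure of the convex set $(L_1,\dots,L_i)(\mathcal C)$ misses the origin. Separation gives a continuous filter $u$ of at most linear growth with $\sum_tE_\pi\{(\nu_t-f_t)u_t\}\ge1$ on $\mathcal C$. Then $B=\sup_{\mathcal C}\sum_tE_\pi u_t^2$ is positive and finite, and $f+u/B$ has risk at most $\mathcal R^*-1/B$. This is (b). Hence there are $\pi_i\in\mathcal C$ along which every one of the functionals tends to zero.

We claim that there are $\theta>0$ and $C$, independent of $M$ and $\pi$, such that
\begin{equation}\label{coer}
E\{(\nu_t-\kappa_tZ_t)h_M(Z_t)\}\ge\theta E\{Z_th_M(Z_t)\}-C.
\end{equation}
For gamma responses, integration by parts and (\ref{hM}) give
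\[
E\{(Z_t-\nu_t)h_M(Z_t)\}=\phi E\{\nu_tZ_th_M'(Z_t)\}\le\phi(1+\delta)E\{\nu_th_M(Z_t)\},
\]
so (\ref{coer}) follows from the choice of $\delta$. For Poisson responses, $E\{\nu_th_M(Z_t)\}=E\{Z_th_M(Z_t-1/\mu_t);Z_t>0\}$. Choose $a<1$ with $a^{1+\delta}>\kappa_t$. Since $z-1/\mu_t\ge az$ outside a bounded interval, (\ref{coer}) again follows from (\ref{hM}).

By considering $x\le az$ and $x>az$ separately, we also have
\[
xh_M(z)\le azh_M(z)+a^{-1-\delta}xh_M(x)\qquad(x,z\ge0,\ 0<a\le1).
\]
As $p_t$ is affine in $Z_{<t}$, a small $a$ gives
\[
E\{|p_t|h_M(Z_t)\}\le\frac\theta2E\{Z_th_M(Z_t)\}+C'\Big[1+\sum_{j<t}E\{Z_jh_M(Z_j)\}\Big].
\]
Combine this with (\ref{kal}), (\ref{coer}) and $E_{\pi_i}\{(\nu_t-f_t)h_M(Z_t)\}\to0$. By induction on $t$, $\limsup_iE_{\pi_i}\{Z_th_M(Z_t)\}\le C''$ with $C''$ independent of $M$. Thus
\[
\limsup_iE_{\pi_i}(Z_t^2;Z_t>M)\le C''M^{-\delta}.
\]
So $Z_t^2$ is uniformly integrable along the sequence. By Jensen's inequality, so is $\nu_t^2=\{E(Z_t\mid\nu)\}^2$.

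The sequence $\pi_i$ is tight, and any weak limit point $\pi$ now belongs to $\mathcal C$. The law of $Z$ given $\nu$ is weakly continuous in $\nu$, so $E_\pi\{(\nu_t-f_t)\exp(-\lambda^\top Z_{\le t})\}=0$ for all rational $\lambda\ge0$. By uniqueness of Laplace transforms, $\pi$ is exact.
\end{proof}

We say that a function is a \emph{Laplace transform} on a set if it equals $\int e^{-u^\top x}M(du)<\infty$ there, for a positive measure $M$ on Euclidean space. Positive Laplace transforms are log-convex, and the class is closed under products and affine substitutions. We use two classical facts.

\begin{itemize}
\item[(F1)] If a Laplace transform in one variable is finite on an interval, then a finite endpoint of its maximal interval of convergence is a singular point \citep[Chapter II, Section 5]{wid}.
\item[(F2)] (Carlson's theorem.) A function that is analytic on $\mathrm{Re}\,\zeta\ge1$, is $O(e^{a|\zeta|})$ there for some $a<\pi$, and vanishes at the positive integers is identically zero \citep[Section 5.8]{tit}.
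\end{itemize}

Regard $p_t$ as the affine function (\ref{links}) of a free variable $f$. On the open convex set $\mathcal O=\{f\in(0,\infty)^n:p_t>0\text{ for all }t\}$, define
\begin{equation}\label{H}
H(f)=\prod_{t=1}^n\frac{p_t^{m_t}}{f_t^{m_t+k}}\quad\text{(gamma)},\qquad
H(f)=\prod_{t=1}^n\frac{\Gamma((r_t+\mu_t)f_t)}{\Gamma(r_tp_t)}\quad\text{(Poisson)}.
\end{equation}
The next lemma lets us use values of $f$ that no data set can produce.

\begin{lemma}\label{lem:cont}
If $H$ is a Laplace transform on a nonempty open subset of $\mathcal O$, then $\mathcal O=(0,\infty)^n$, the representation holds on all of $\mathcal O$, and
\begin{equation}\label{pos}
c_t\ge0\quad\text{and}\quad d_{tj}\ge0\qquad\text{for all }t\le n\text{ and }j<t.
\end{equation}
\end{lemma}

\begin{proof}
Join a point of the subset to any point of $\mathcal O$ by a segment. Since $H$ is real analytic along it, (F1) shows that the integral converges and equals $H$ on the whole segment. Hence $\log H$ is convex on $\mathcal O$, and is bounded below by an affine function. But $H$ would tend to zero at any boundary point of $\mathcal O$ in $(0,\infty)^n$. There is thus no such point. Each $p_t$ is then positive on $(0,\infty)^n$, which gives (\ref{pos}).
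\end{proof}

\begin{theorem}\label{thm:lap}
An exact law exists if and only if (\ref{pos}) holds and $H$ is a Laplace transform on $(0,\infty)^n$. It is then unique. Under it, the conditional density of $Z_t$ (gamma case) or probability function of $Y_t$ (Poisson case) given $Z_{<t}$ is, respectively,
\begin{equation}\label{pred}
q_t(z)=\frac{C_t\,z^{k-1}p_t^{m_t}}{\{(1-\kappa_t)p_t+\kappa_tz\}^{m_t+k}},\qquad
q_t(y)=\frac{\Gamma(r_tp_t+y)}{\Gamma(r_tp_t)\,y!}(1-\kappa_t)^{r_tp_t}\kappa_t^y,
\end{equation}
where $C_t$ is a constant.
\end{theorem}

\begin{proof}
Let $\pi$ be exact. Conditioning (\ref{kal}) on $Z_{<t}$ gives $E(\nu_t\mid Z_{<t})=p_t$. We prove (\ref{pred}) by induction on $t$, applying the one-observation argument conditionally \citep[cf.][]{dy}.

In the gamma case, $Z_{<t}$ has a positive density on the open orthant. The affine function $p_t$ is nonnegative there and not identically zero, so it is positive. On $\{\nu_t=0\}=\{Z_t=0\}$ exactness would force $p_t=0$, so this event is null. Let $L(z)=E(\nu_t^{1-k}e^{-kz/\nu_t}\mid Z_{<t})$ for $z>0$. The conditional density of $Z_t$ is proportional to $-z^{k-1}L'(z)$, and exactness reads
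\[
-kL(z)/L'(z)=(1-\kappa_t)p_t+\kappa_tz.
\]
Solving this equation and using $k/\kappa_t+1=m_t+k$ gives (\ref{pred}). The joint density of $Z$ is therefore a constant times $H(f(z))\prod_tz_t^{k-1}$. It is also a constant times $\int\prod_tz_t^{k-1}\nu_t^{-k}e^{-kz_t/\nu_t}\pi(d\nu)$. So $H$ is a Laplace transform on an open set, and Lemma \ref{lem:cont} applies.

In the Poisson case, every value of $Y_{<t}$ has positive probability, so $p_t$ has nonnegative coefficients as a function of $Y_{<t}$. Its value at zero is a positive multiple of $E\{\nu_t\exp(-\sum_{j<t}\mu_j\nu_j)\}>0$. Exactness reads $(y+1)q_t(y+1)=\kappa_t(r_tp_t+y)q_t(y)$, which gives (\ref{pred}). Since $(r_t+\mu_t)f_t=r_tp_t+y_t$, there is a real affine function $\ell$ such that
\begin{equation}\label{mom}
\int\prod_t\nu_t^{y_t}e^{-\mu_t\nu_t}\,\pi(d\nu)=e^{\ell(y)}\prod_t\frac{\Gamma(r_tp_t+y_t)}{\Gamma(r_tp_t)}=e^{\ell(y)}H(f)
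\end{equation}
for all nonnegative integer vectors $y$.

We extend (\ref{mom}) to $[1,\infty)^n$ one coordinate at a time, in the order $j=1,\dots,n$. Fix real $y_1,\dots,y_{j-1}\ge1$ and integers $y_{j+1},\dots,y_n\ge1$. As a function of $\zeta=y_j$, the right side is $A^\zeta\Gamma(s+\zeta)$ times a polynomial, with $A,s>0$. The left side, say $I(\zeta)$, is analytic for $\mathrm{Re}\,\zeta>0$, and for $x\ge1$ it satisfies $|I(x+iv)|\le I(\lfloor x\rfloor)+I(\lfloor x\rfloor+1)$. Moreover,
\[
\frac{\Gamma(s+x)^2}{|\Gamma(s+x+iv)|^2}=\prod_{l\ge0}\Big\{1+\frac{v^2}{(s+x+l)^2}\Big\}\le\cosh(\pi v).
\]
Hence $|I(\zeta)/\{A^\zeta\Gamma(s+\zeta)\}|$ is at most a polynomial in $x$ times $e^{\pi|v|/2}$, and (F2) gives the extension. So $H$ is a Laplace transform on an open set, and Lemma \ref{lem:cont} applies again.

In both cases (\ref{pred}) determines the law of $Z$. Mixtures of products of Poisson laws, or of gamma laws with a fixed shape, are identifiable by uniqueness of Laplace transforms. Thus $\pi$ is unique.

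Conversely, assume (\ref{pos}) and the representation of $H$. Then all $p_t$ and $f_t$ are positive for nonnegative data, and (\ref{pred}) defines a joint law. For some positive measure $M$, its density or probability function is
\[
\int\prod_tz_t^{k-1}e^{-u_tz_t}M(du)\qquad\text{or}\qquad\int\prod_t\frac{e^{-u_ty_t}}{y_t!}M(du).
\]
In the first case, integrability forces $M$ to be carried by $(0,\infty)^n$. Normalising the integrands shows that the law arises from our model, with $\nu_t=k/u_t$ or $\nu_t=e^{-u_t}/\mu_t$.

By identifiability, the law of $\nu_t$ given $Z_{<t}$ is then inverse gamma with shape $m_t$ and scale $(m_t-1)p_t$, or gamma with shape $r_tp_t$ and rate $r_t$. Its mean is $p_t$, its variance is $p_t^2/(m_t-2)$ or $P_tp_t$, and Bayes' formula gives $E(\nu_t\mid Z_{\le t})=f_t$.

It remains to check that the latent law belongs to $\mathcal C$. Suppose that $\nu_{<t}$, and hence $Z_{<t}$, has the prescribed first two moments. Then $E\nu_t=Ep_t=1$, and the normal equations give $\cov(\nu_t,\nu_j)=\cov(\nu_t,Z_j)=\cov(p_t,Z_j)=\Sigma_{tj}$ for $j<t$. Also $\Var(p_t)=\Sigma_{tt}-P_t$, so $Ep_t^2=(m_t-2)P_t$. In both cases, therefore, $E\{\Var(\nu_t\mid Z_{<t})\}=P_t$ and $\Var(\nu_t)=\Sigma_{tt}$.
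\end{proof}

We can now settle the gamma case.

\begin{theorem}\label{thm:gamma}
For gamma responses, the Kalman filter is minimax if and only if (\ref{pos}) holds and
\begin{equation}\label{count}
\sum_{t:\,j<t\le n,\ d_{tj}>0}m_t\ \le\ m_j+\frac1\phi\qquad\text{for every }j.
\end{equation}
Otherwise it is uniformly dominated.
\end{theorem}

\begin{proof}
By Theorems \ref{thm:alt} and \ref{thm:lap}, we may assume (\ref{pos}) and must decide when $H$ is a Laplace transform on $(0,\infty)^n$. Let $e_j$ be the left side of (\ref{count}) minus the right side. As $f_j\to\infty$ with the other coordinates fixed, $\log H=e_j\log f_j+O(1)$. A convex function of $f_j$ that is $o(f_j)$ is nonincreasing. So $e_j\le0$ is necessary.

For sufficiency, we first show that $W(u,v)=(1/u+1/v)^m$ is a Laplace transform on $(0,\infty)^2$ when $m>1$. A Gaussian integral gives
\[
\frac{W(u,v)}{\sqrt{u+v}}=\frac1{\sqrt\pi\,\Gamma(m)}\int_0^\infty\!\!\int_{\mathbb R}\lambda^{m-1}e^{-ux^2-v(x-\sqrt\lambda)^2}dx\,d\lambda;
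\]
the underlying positivity appears in the study of series--parallel networks by \cite{ss}. The function $(u+v)^{-3/2}$ is also a Laplace transform. Hence $\partial_u\partial_vW=m(m-1)(u+v)^{-2}W$ is the Laplace transform of a measure on $(0,\infty)^2$. The assertion follows from
\[
W(u,v)=u^{-m}+v^{-m}+\int_u^\infty\!\!\int_v^\infty\partial_1\partial_2W(u',v')\,dv'\,du'.
\]

Now write
\[
H(f)=\prod_jf_j^{e_j}\ \prod_t\Big(p_t\Big/\prod_{j:\,d_{tj}>0}f_j\Big)^{m_t}.
\]
Each $f_j^{e_j}$ is a Laplace transform when $e_j\le0$. For a given $t$, let $x_1,\dots,x_q$ be the nonzero summands of $p_t$ in (\ref{links}), including $c_t$ if it is positive, and let $S_i=x_1+\dots+x_i$. The $t$-th factor of the second product is a constant times
\[
\Big(\frac{S_q}{x_1\cdots x_q}\Big)^{m_t}=\prod_{i=2}^q\Big(\frac1{S_{i-1}}+\frac1{x_i}\Big)^{m_t},
\]
which is a product of Laplace transforms.
\end{proof}

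In (\ref{count}), a positive coefficient $d_{tj}$ contributes $m_t$ however small it is. For Poisson responses its size matters.

\begin{theorem}\label{thm:pois}
For Poisson responses, minimaxity of the Kalman filter requires (\ref{pos}) and
\begin{equation}\label{col}
\sum_{t>j}b_{tj}\le1\qquad\text{for every }j.
\end{equation}
Conversely, assume (\ref{pos}) and (\ref{col}). Suppose that numbers $w_{tj}\ge0$ can be attached to the pairs with $d_{tj}>0$ so that $\sum_jw_{tj}\le\omega_t$ for every $t$, and
\begin{equation}\label{suff}
\sum_{t:\,d_{tj}>0}b_{tj}\max\Big(1,\frac1{2w_{tj}}\Big)\le1
\end{equation}
whenever this sum has at least two terms. Then the Kalman filter is minimax. In particular, if $2c_t\ge P_t\,\#\{j:d_{tj}\neq0\}$ for all $t$, then (\ref{pos}) and (\ref{col}) are necessary and sufficient.
\end{theorem}

\begin{proof}
We again use Theorems \ref{thm:alt} and \ref{thm:lap}. With $x_j=(r_j+\mu_j)f_j$,
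\begin{equation}\label{Hx}
H=\prod_t\frac{\Gamma(x_t)}{\Gamma(\omega_t+\sum_{j<t}b_{tj}x_j)}.
\end{equation}
By Stirling's formula, $\log H=(1-\sum_tb_{tj})x_j\log x_j+O(x_j)$ as $x_j\to\infty$. A convex function has an affine minorant, so (\ref{col}) is necessary.

For sufficiency, write
\[
H=\prod_j\frac{\Gamma(x_j)}{\prod_t\Gamma(w_{tj}+b_{tj}x_j)}\ \prod_t\frac{\prod_j\Gamma(w_{tj}+b_{tj}x_j)}{\Gamma(\omega_t+\sum_jb_{tj}x_j)},
\]
where the inner products run over pairs with $d_{tj}>0$. Each factor of the second product is a constant times a Dirichlet integral, with one extra coordinate if $\sum_jw_{tj}<\omega_t$. It is therefore a Laplace transform.

For the first product we use a known device for ratios of gamma functions \citep[see][]{kp}. Since $(\log\Gamma)''(x)=\int_0^\infty ue^{-xu}(1-e^{-u})^{-1}du$, the logarithm of the $j$-th factor has second derivative $\int_0^\infty ue^{-x_ju}\Lambda(u)\,du$, where
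\[
\Lambda(u)=\frac1{1-e^{-u}}-\sum_t\frac{e^{-w_{tj}u/b_{tj}}}{1-e^{-u/b_{tj}}}.
\]
If $\Lambda\ge0$, that logarithm is an affine function plus
\[
\int_0^\infty\{e^{-(x_j-1)u}-1+(x_j-1)u\}\,e^{-u}\Lambda(u)\frac{du}u,
\]
and the factor is a Laplace transform by the L\'evy--Khintchine formula.

When the sum in $\Lambda$ has at most one term, $\Lambda\ge0$ follows from $b_{tj}\le1$. Otherwise we use
\[
\frac{ve^{-wv}}{1-e^{-v}}\le\max\Big(1,\frac1{2w}\Big),\qquad v,w>0.
\]
This follows from $y\le2\sinh(y/2)$, with $y=v$ if $w\ge1/2$ and $y=2wv$ if $w<1/2$. By (\ref{suff}), the sum in $\Lambda$ is then at most $1/u\le1/(1-e^{-u})$. The last assertion of the theorem is the case $w_{tj}=1/2$.
\end{proof}

\section{Prediction and forecasting}\label{sec:pred}

Minimaxity of the filter carries over to forecasts. Under an exact law, iterating $E(Z_s\mid Z_{<s})=p_s$ shows that $E(Y_{t+l}\mid Y_{\le t})$ is affine for $t+l\le n$. It is thus the best linear forecast, whose risk is constant on $\mathcal C$. That forecast is therefore minimax. Any forecast that differs from it with positive probability under the exact law has a strictly larger worst-case risk.

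From now on $\Sigma_{st}=\gamma(|s-t|)$. The gamma AR(1) and squared ARCH(1) processes both have $\gamma(l)=\gamma(0)\rho^l$ with $0<\rho<1$. Then
\[
p_{t+1}=1-\rho+\rho f_t,\qquad P_{t+1}=\rho^2(1-\kappa_t)P_t+(1-\rho^2)\gamma(0)\ge(1-\kappa_t)P_t.
\]
Only the coefficients $d_{t+1,t}$ are nonzero. The inequality gives $b_{t+1,t}\le\rho$ and, in the gamma case, $m_{t+1}\le m_t+k$. So for both families the Kalman filter and the forecast $\mu_{t+l}\{1+\rho^l(f_t-1)\}$ are minimax, for all $n$ and all covariates. Here (\ref{pred}) gives the constant-variance models of \cite{ahn1} and \cite{ahn2}, whose responses can therefore be generated without feedback.

We turn to mixtures
\begin{equation}\label{cm}
\gamma(l)=\int x^l\,F(dx),\qquad F\text{ a nonzero finite measure on }(0,1).
\end{equation}
These include sums of AR(1) autocovariances and long-memory examples. They also include the log-normal AR(1) autocovariance with $0<\rho<1$:
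\begin{equation}\label{ln}
\gamma(l)=\exp(\sigma^2\rho^l)-1,\qquad F=\sum_{i\ge1}\frac{\sigma^{2i}}{i!}\,\delta_{\rho^i}.
\end{equation}

Let $K_j(s,t)$ be the covariance of the residuals of $\nu_s$ and $\nu_t$ after linear regression on $Z_{<j}$. For $t\ge j$ put $U_{tj}=K_j(j,t)/P_j$ and $R_{tj}=U_{t+1,j}/U_{tj}$. Expanding in the orthogonal innovations $Z_j-p_j$ gives $f_t-1=\sum_{j\le t}U_{tj}(f_j-p_j)$. With $D=(d_{tj})$, this says that
\begin{equation}\label{UD}
U=(I-D)^{-1},\qquad Uc=(1,\dots,1)^\top.
\end{equation}

The next proof represents $\gamma$ on the boundary of a planar strip, in the spirit of \cite{km}. It then uses a crossing inequality of the kind known for planar networks \citep{cim,fom}, and a time-varying form of the argument of \cite{kal}.

\begin{lemma}\label{lem:sign}
Assume (\ref{cm}), and let $\bar\rho\le1$ be the supremum of the support of $F$. For any positive $N_1,N_2,\dots$ and all $j<t$,
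\[
0<R_{tt}\le R_{t,t-1}\le\dots\le R_{t1}\le\bar\rho,\qquad d_{tj}\ge0,\qquad c_t\ge1-\bar\rho.
\]
If $F$ is not concentrated at one point, then $d_{t1}>0$ for every $t\ge2$.
\end{lemma}

\begin{proof}
First let $F$ have finitely many atoms $x_1,\dots,x_q$. Then
\[
\sum_{l\in\mathbb Z}\gamma(|l|)e^{il\theta}=\sum_{a=1}^q\frac{\alpha_a}{2-2\cos\theta+\lambda_a},\qquad
\alpha_a=F(\{x_a\})\frac{1-x_a^2}{x_a},\quad\lambda_a=\frac{(1-x_a)^2}{x_a}.
\]
Put $\alpha=\sum_a\alpha_a$. Let $J$ be the $q\times q$ Jacobi matrix, with negative entries next to the diagonal, whose spectral measure at the first basis vector is $\sum_a(\alpha_a/\alpha)\delta_{\lambda_a}$. On $\ell^2(\mathbb Z\times\{1,\dots,q\})$ define $Q_1=\alpha^{-1}(-\Delta\otimes I+I\otimes J)$, where $\Delta$ is the second difference operator. Identify the time $s$ with the boundary vertex $(s,1)$. By Fourier transformation, $Q_1^{-1}(s,t)=\gamma(|s-t|)$.

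Obtain $Q_j$ from $Q_1$ by adding $1/N_s$ to the diagonal at $s=1,\dots,j-1$. The Woodbury identity gives $Q_j^{-1}(s,t)=K_j(s,t)$. The operator $Q_j$ is bounded and is at least a positive multiple of the identity. Its off-diagonal entries are negative on the edges of the grid and zero elsewhere. A Neumann series shows that all entries of $Q_j^{-1}$ are positive.

We claim that, for $t\ge j+1$,
\begin{equation}\label{cross}
\frac{K_j(j,t+1)}{K_j(j,t)}\ge\frac{K_j(j+1,t+1)}{K_j(j+1,t)}.
\end{equation}
If not, take $\lambda$ strictly between the two ratios and set $u=Q_j^{-1}(\delta_{t+1}-\lambda\delta_t)$. Then $u(j)<0<u(j+1)$. Let $v$ equal $u$ on one connected component of $\{u>0\}$ or of $\{u<0\}$, and zero elsewhere. The signs of the off-diagonal entries give
\[
v(t+1)-\lambda v(t)=\langle v,Q_ju\rangle\ge\langle v,Q_jv\rangle>0.
\]
So the positive component containing $j+1$ contains $t+1$, and the negative component containing $j$ contains $t$. Since $j<j+1\le t<t+1$ lie on one side of the strip, paths from $j$ to $t$ and from $j+1$ to $t+1$ must share a vertex. This contradiction proves (\ref{cross}).

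Regressing on the further observation $Z_j$ gives
\begin{equation}\label{upd}
\frac{K_{j+1}(j+1,t)}{K_j(j,t)}=\frac{K_j(j+1,t)}{K_j(j,t)}-\frac{K_j(j,j+1)}{P_j+N_j}.
\end{equation}
By (\ref{cross}) this is nonincreasing in $t\ge j+1$, which means that $R_{t,j+1}\le R_{tj}$. Also $R_{t1}=\gamma(t)/\gamma(t-1)\le\bar\rho$. From (\ref{UD}) we have $U_{tj}=\sum_{i=j+1}^tU_{ti}d_{ij}$ for $t>j$, and $\sum_{i\le t}U_{ti}c_i=1$. Comparing these identities at $t$ and $t+1$ yields
\begin{equation}\label{kaluza}
d_{t+1,j}=\sum_{i=j+1}^t(R_{tj}-R_{ti})U_{ti}d_{ij}\quad(t>j),\qquad
c_{t+1}=\sum_{i\le t}(1-R_{ti})U_{ti}c_i.
\end{equation}
Starting from $d_{j+1,j}=R_{jj}$ and $c_1=1$, induction gives $d_{tj}\ge0$ and $c_t\ge1-\bar\rho$.

For general $F$, approximate it weakly by finitely supported measures on $(0,1)$, keeping the $N_t$ fixed. By continuity, (\ref{pos}) holds. It follows from (\ref{kal}) and (\ref{links}) that $p_j=a_0+\sum_{l=1}^{j-1}a_lZ_{j-l}$, with nonnegative coefficients summing to one. Hence
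\[
K_j(j,t)=\int x^{t-j}\Big(1-\sum_{l=1}^{j-1}a_lx^l\Big)F(dx)>0.
\]
The ratios $R_{tj}$ are thus well defined, their ordering passes to the limit, and (\ref{kaluza}) applies as before.

Finally, if $F$ is not concentrated at one point, then $\gamma$ is strictly log-convex. For $j=1$, (\ref{upd}) is then strictly decreasing in $t$, so $R_{t2}<R_{t1}$. We have $d_{21}=\gamma(1)/\gamma(0)>0$, and the term $i=2$ in (\ref{kaluza}) gives $d_{t+1,1}>0$.
\end{proof}

\begin{theorem}\label{thm:crit}
Consider gamma responses and an autocovariance (\ref{cm}) with $F$ not concentrated at one point, for example (\ref{ln}). The Kalman filter is minimax if and only if
\begin{equation}\label{crit}
m_2+\dots+m_n\le m_1+1/\phi.
\end{equation}
In particular, it is uniformly dominated whenever $n>2+\gamma(0)/[\phi\{1+2\gamma(0)\}]$. If $\phi\ge1/2$, it is minimax exactly when $n\le2$.
\end{theorem}

\begin{proof}
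Lemma \ref{lem:sign} gives (\ref{pos}), and shows that (\ref{crit}) is condition (\ref{count}) for $j=1$. Since $P_j\le P_1$, we have $m_j\ge m_1=2+1/\gamma(0)$. So (\ref{crit}) implies (\ref{count}) for every $j$, and it forces $(n-2)m_1\le1/\phi$. For $\phi\ge1/2$ this excludes $n\ge3$. For $n\le2$, the matrix $\Sigma$ is that of a geometric autocovariance, which was treated above.
\end{proof}

\begin{theorem}\label{thm:ln}
Consider Poisson responses and the autocovariance (\ref{ln}). For every $\rho\in(0,1)$ there is $\sigma_0>0$ with the following property. If $0<\sigma\le\sigma_0$, then the Kalman filter and all best linear forecasts are minimax, for every $n$ and every choice of $\mu_1,\dots,\mu_n>0$.
\end{theorem}

\begin{proof}
The quantities in Theorem \ref{thm:pois} depend only on second moments, so we may compute them in a Gaussian model. Let $\nu_t-1=\sum_iX_{it}$, where the $X_i$ are independent stationary AR(1) processes with coefficients $\rho^i$ and variances $\sigma^{2i}/i!$. Let $Z_t-\nu_t$ be independent noise with variance $N_t$. Then
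\[
\nu_{t+1}-1=\rho(\nu_t-1)+\xi_t+\eta_{t+1},\qquad\xi_t=\sum_{i\ge2}(\rho^i-\rho)X_{it},
\]
where $\eta_{t+1}$ is independent of everything up to time $t$. We have
\[
\Var(\eta_{t+1})\ge(1-\rho^2)\gamma(0),\qquad\Var(\xi_t)\le\gamma(0)-\sigma^2\le\sigma^2\gamma(0).
\]
Hence $(1-\rho^2)\gamma(0)\le P_t\le\gamma(0)$. Put $\epsilon=\sigma/\sqrt{1-\rho^2}$ and assume $\epsilon<1/2$. By the Cauchy--Schwarz inequality,
\[
|R_{tt}-\rho|=|\cov(\xi_t,\nu_t\mid Z_{<t})|/P_t\le\epsilon.
\]
Lemma \ref{lem:sign} now places every $R_{tj}$ in $[\rho-\epsilon,\rho]$, and gives $U_{tj}\le\rho^{t-j}$. By (\ref{kaluza}), $d_{t+1,j}\le\epsilon U_{tj}$ for $t>j$. Therefore
\[
b_{j+l,j}\le\frac{\epsilon\rho^{l-1}}{1-\rho^2},\qquad l\ge2.
\]

For $l=1$, put $V=\Var(\nu_j\mid Z_{\le j})=(1-\kappa_j)P_j$. Then $\cov(\nu_{j+1}-\eta_{j+1},\nu_j\mid Z_{\le j})=R_{jj}V$, and Cauchy--Schwarz gives
\[
P_{j+1}\ge R_{jj}^2V+(1-\rho^2)\gamma(0)\ge(1-2\epsilon)V.
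\]
Thus $b_{j+1,j}\le\rho/(1-2\epsilon)$.

Take $w_{j+l,j}=\rho^{(l-1)/2}/2$. The left sides of (\ref{col}) and (\ref{suff}) are at most
\[
\frac\rho{1-2\epsilon}+\frac\epsilon{(1-\rho^2)(1-\sqrt\rho)},
\]
which tends to $\rho<1$ as $\sigma\to0$. Moreover $\sum_jw_{tj}\le1/\{2(1-\sqrt\rho)\}$, while $\omega_t\ge(1-\rho)/\gamma(0)\to\infty$. None of these bounds involves $n$ or the $\mu_t$, so Theorem \ref{thm:pois} applies.
\end{proof}

By uniqueness, the exact laws in Theorem \ref{thm:ln} are consistent as $n$ grows. For given $\mu_1,\mu_2,\dots$, they define a latent process with the log-normal AR(1) autocovariance under which the Poisson GLM has the closed-form likelihood given by (\ref{pred}).

\begin{remark}
The restriction on $\sigma$ cannot be dropped. Let $n=3$. Convexity of the logarithm of (\ref{Hx}) in $x_1$, at $x_1=1$ and $x_2\downarrow0$, together with $(\log\Gamma)''(x)\ge x^{-2}$, gives the necessary condition
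\[
\sum_{t=2}^3(1+\omega_t/b_{t1})^{-2}\le\pi^2/6.
\]
As $\mu_1,\mu_2\to0$, the limits of $\omega_2/b_{21}$ and $\omega_3/b_{31}$ are at most $1/\gamma(1)$ and $1/\{\gamma(2)-\gamma(1)^2/\gamma(0)\}$. Under (\ref{ln}) both bounds tend to zero as $\sigma\to\infty$, because $\rho^2>2\rho-1$. Since $2>\pi^2/6$, the Kalman filter is uniformly dominated for large $\sigma$ and small enough $\mu_1,\mu_2$.
\end{remark}

\section{Two published data analyses}\label{sec:data}

We evaluate the criteria at the estimates reported by \cite{bc}, treating them as known parameters. The data are not reanalysed.

\subsection{Measles counts}

The gamma AR(1) and squared ARCH(1) fits have geometric autocovariances. For each, the minimax forecast is $\mu_{t+l}\{1+\rho^l(f_t-1)\}$. For $t\ge2$ it gives positive weight to $Y_{t-1}$, so every forecast based on $Y_t$ alone has a larger worst-case risk. The log-normal fit, with $\sigma^2=0.751$ and $\rho=0.924$, lies outside the range covered by the proof of Theorem \ref{thm:ln}, and we leave it undecided.

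\subsection{Glacial varves}

Here the responses are gamma with $\phi=0.123$. Under the autocovariance of the gamma AR(1) fit, the Kalman filter is minimax for every $n$. The log-normal fit has $\sigma^2=0.297$ and $\rho=0.881$, which give $m_1\approx4.9$ and $m_2\approx8.9$. Since $m_3\ge m_2$,
\[
m_2+m_3>17>m_1+1/\phi\approx13.0.
\]
Under this autocovariance the Kalman filter is uniformly dominated for every $n\ge3$. The two fitted autocovariances differ by less than $0.001$ at lags $0$ to $3$, so the available gain may well be small.

\section{Concluding remarks}\label{sec:end}

For gamma responses we have determined every covariance matrix for which the Kalman filter is minimax. The same argument identifies every latent law with finite positive variances under which the optimal filter is affine. The dispersion limits how many later predictions can involve one filtered value, and this produces the critical sample size (\ref{crit}). Poisson responses impose no such limit.

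Three questions remain open. First, outside the cases covered by Theorem \ref{thm:pois}, our only necessary and sufficient condition for Poisson responses is the implicit one in Theorem \ref{thm:lap}. Second, the dominating filter comes from a separation argument, and we have not quantified its gain. Third, domination of the filter does not by itself imply domination of the linear forecast, so for forecasting our conditions are only shown to be sufficient.

\begin{thebibliography}{99}\small
\bibitem[Ahn et al.(2023)]{ahn1} Ahn, J.Y., Jeong, H., Lu, Y. and W\"uthrich, M.V. (2023). A classification of observation-driven state-space count models for panel data. arXiv:2308.16058.
\bibitem[Ahn et al.(2024)]{ahn2} Ahn, J.Y., Jeong, H. and W\"uthrich, M.V. (2024). An observation-driven state-space model for claims size modeling. arXiv:2412.21099.
\bibitem[Barreto-Souza and Chan(2026)]{bc} Barreto-Souza, W. and Chan, N.H. (2026). Generalised linear models driven by latent processes: asymptotic theory and applications. arXiv:2602.16540.
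\bibitem[Bather(1965)]{bat} Bather, J.A. (1965). Invariant conditional distributions. \emph{Ann. Math. Statist.} 36, 829--846.
\bibitem[Curtis et al.(1998)]{cim} Curtis, E.B., Ingerman, D. and Morrow, J.A. (1998). Circular planar graphs and resistor networks. \emph{Linear Algebra Appl.} 283, 115--150.
\bibitem[Davis et al.(2000)]{ddw} Davis, R.A., Dunsmuir, W.T.M. and Wang, Y. (2000). On autocorrelation in a Poisson regression model. \emph{Biometrika} 87, 491--505.
\bibitem[Davis and Wu(2009)]{dw} Davis, R.A. and Wu, R. (2009). A negative binomial model for time series of counts. \emph{Biometrika} 96, 735--749.
\bibitem[Diaconis and Ylvisaker(1979)]{dy} Diaconis, P. and Ylvisaker, D. (1979). Conjugate priors for exponential families. \emph{Ann. Statist.} 7, 269--281.
\bibitem[Dytso et al.(2020)]{dyt} Dytso, A., Fau\ss, M. and Poor, H.V. (2020). The vector Poisson channel: on the linearity of the conditional mean estimator. \emph{IEEE Trans. Signal Process.} 68, 5894--5903.
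\bibitem[Ferrante and Vidoni(1998)]{fv} Ferrante, M. and Vidoni, P. (1998). Finite dimensional filters for nonlinear stochastic difference equations with multiplicative noises. \emph{Stochastic Process. Appl.} 77, 69--81.
\bibitem[Fomin(2001)]{fom} Fomin, S. (2001). Loop-erased walks and total positivity. \emph{Trans. Amer. Math. Soc.} 353, 3563--3583.
\bibitem[Harvey and Fernandes(1989)]{hf} Harvey, A.C. and Fernandes, C. (1989). Time series models for count or qualitative observations. \emph{J. Bus. Econom. Statist.} 7, 407--417.
\bibitem[Jackson et al.(1970)]{jac} Jackson, D.A., O'Donovan, T.M., Zimmer, W.J. and Deely, J.J. (1970). $\mathcal G_2$-minimax estimators in the exponential family. \emph{Biometrika} 57, 439--443.
\bibitem[Jewell(1974)]{jew} Jewell, W.S. (1974). Credible means are exact Bayesian for exponential families. \emph{ASTIN Bull.} 8, 77--90.
\bibitem[Kaluza(1928)]{kal} Kaluza, T. (1928). \"Uber die Koeffizienten reziproker Potenzreihen. \emph{Math. Z.} 28, 161--170.
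\bibitem[Karp and Prilepkina(2016)]{kp} Karp, D.B. and Prilepkina, E.G. (2016). Completely monotonic gamma ratio and infinitely divisible $H$-function of Fox. \emph{Comput. Methods Funct. Theory} 16, 135--153.
\bibitem[Kwa\'snicki and Mucha(2018)]{km} Kwa\'snicki, M. and Mucha, J. (2018). Extension technique for complete Bernstein functions of the Laplace operator. \emph{J. Evol. Equ.} 18, 1341--1379.
\bibitem[Morris(1983)]{mor} Morris, C.N. (1983). Natural exponential families with quadratic variance functions: statistical theory. \emph{Ann. Statist.} 11, 515--529.
\bibitem[Pinquet(2020)]{pin} Pinquet, J. (2020). Poisson models with dynamic random effects and nonnegative credibilities per period. \emph{ASTIN Bull.} 50, 585--618.
\bibitem[Scott and Sokal(2014)]{ss} Scott, A.D. and Sokal, A.D. (2014). Complete monotonicity for inverse powers of some combinatorially defined polynomials. \emph{Acta Math.} 213, 323--392.
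\bibitem[Shephard(1994)]{she} Shephard, N. (1994). Local scale models: state space alternative to integrated GARCH processes. \emph{J. Econometrics} 60, 181--202.
\bibitem[Smith and Miller(1986)]{sm} Smith, R.L. and Miller, J.E. (1986). A non-Gaussian state space model and application to prediction of records. \emph{J. R. Statist. Soc. B} 48, 79--88.
\bibitem[Titchmarsh(1939)]{tit} Titchmarsh, E.C. (1939). \emph{The Theory of Functions}, 2nd ed. Oxford University Press.
\bibitem[Widder(1941)]{wid} Widder, D.V. (1941). \emph{The Laplace Transform}. Princeton University Press.
\bibitem[Zeger(1988)]{zeg} Zeger, S.L. (1988). A regression model for time series of counts. \emph{Biometrika} 75, 621--629.
\end{thebibliography}

\end{document}
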